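# Auditing ML Models for Individual Fairness with a Constant Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to audit a black-box ML model for individual fairness. The FaiTH test of Xue, Yurochkin and Sun evaluates the model on all of a finite sample space. We show that an auditor who knows the population can instead run one correspondence study, designed before the model is seen, whose size depends on neither the cardinality nor the dimension of the sample space. The test controls the Type I error rate under the FaiTH null in finite samples, and it rejects every model that is far from individually fair at a smaller radius. We determine the best possible ratio of the two radii. It is of order $(\log K)^{1/2}$ for arbitrary fair metrics on $K$ points, and of order $(p\log p)^{1/4}$ for Mahalanobis metrics and arbitrary populations on $\mathbb R^p$. Even with polynomially many adaptive queries, the ratio remains a power of $p$. We also prove that a single transport plan localizes the unfairness of all models at once.

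## 1 Introduction

ML models that decide on credit, employment and bail are often proprietary, so the public learns of their biases through outside audits (Angwin et al., 2016). An outside auditor may know a great deal about the people who are subject to a model. The scarce resource is access to the model, because each output costs a records request, a test application or a call to a metered interface.

Xue et al. (2020) put audits of individual fairness on a statistical footing. Their Fair Transport Hypothesis (FaiTH) statistic measures how far the risk of a model can be raised by moving individuals to similar points of the sample space. It requires a finite sample space and the loss of the model at every point, so the number of queries is exponential in the number of features. The follow-up test of Maity et al. (2021) allows continuous features, but it needs gradients, and it has power only if a gradient flow succeeds in finding the violations. This leaves open whether an audit of a high-dimensional model can be black-box, calibrated and powerful at the same time.

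In this paper, we construct such an audit. Its main properties are:

1. it makes a *constant number of non-adaptive queries*, all on individuals drawn from the population;
2. it is *calibrated in finite samples*, and a model that passes is certified to be close to an individually fair one;
3. it is *optimal* in the worst case among audits with a constant number of queries, including adaptive ones.

An audit of this kind accepts models that are fair at a radius $R$ and rejects models that are far from fair at a smaller radius $r$. We call $R/r$ its *gap*. At fixed accuracy, the gaps have the following orders.

| Fair metric | From known random partitions | This paper (upper and lower bound) |
|---|---|---|
| arbitrary, on $K$ points | $\log K$ | $(\log K)^{1/2}$ |
| Mahalanobis, on $K$ points | $(\log K)^{1/2}$ | $(\log K)^{1/4}$ |
| Mahalanobis, on $\mathbb R^p$ | $p^{1/2}$ | $(p\log p)^{1/4}$ |

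The audit rests on a structural result (Theorem 3.2): every population has one individually fair randomized representation that nearly preserves all individually fair models. Individuals who share a representation need not be close. It is enough that no fair model tells them apart, and this is the source of the improvement.

### 1.1 Related work

Work on query-efficient fairness audits mostly concerns group fairness (Yan and Zhang, 2022; Hartmann et al., 2026). For individual fairness, Rothblum and Yona (2018) measure violations on independent pairs. This is cheap, but it misses the violations when independent individuals are rarely similar.

Auditing individual fairness is a form of tolerant testing of the Lipschitz property (Jha and Raskhodnikova, 2013). Without a gap, Lange et al. (2023) give a tolerant tester on the uniform $m$-dimensional cube with $2^{\tilde O(\sqrt m)}$ queries, and they prove exponential lower bounds when the distribution is unknown. Backurs et al. (2020) use random partitions to estimate the distance to Lipschitz functions in constant dimension. For partitions into sets of small diameter, the middle column of the table is best possible (Bartal, 1996; Charikar et al., 1998; see Naor, 2021). Neeman (2014) tests surface area by comparing a point with a noisy copy, using the heat flow of a uniform or Gaussian measure. Our designs play the role of that flow for an arbitrary population.

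Several of our techniques have precedents. The square-root bound is close in spirit to boosting for private queries (Dwork et al., 2010) and the projection mechanism (Nikolov et al., 2013). We use Gaussian channels as El Alaoui and Montanari (2022) do. The fourth-root bound needs a different channel, whose noise depends on the input. Theorem 4.2 is related to the Cheeger inequality of Olesker-Taylor and Zanetti (2021) for the fastest mixing Markov chain. Their reweighting controls the spectral gap in terms of the worst cut, whereas ours competes with the best matching for each cut separately. The lower bounds draw on communication complexity (Bar-Yossef et al., 2004; Blais et al., 2012) and on the idea behind the short code (Barak et al., 2015).

## 2 The auditor's problem

**Mathematical preliminaries.** The sample space $\mathcal Z$ carries a fair metric $d$. This is a separable, measurable pseudometric that may take the value $\infty$. In Xue et al. (2020), $z=(x,y)$, and $d$ is a metric $d_x$ on the inputs when the labels agree and $\infty$ otherwise. We call $d$ *Euclidean of dimension $p$* if there are finitely many labels and $d_x(x,x')=|\phi(x)-\phi(x')|$ for a measurable map $\phi$ into $\mathbb R^p$. This covers Mahalanobis metrics and distances between learned embeddings.

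The population is a distribution $P$ on $\mathcal Z$, and $Z\sim P$. If $|\mathcal Z|=K<\infty$, we write $H\le\log K$ for the entropy of $P$ in nats. The letters $c,C$ denote positive universal constants.

The model enters through a measurable function $\ell:\mathcal Z\to[0,1]$, such as its loss or its score. The auditor knows $P$ and $d$, and a query reveals one value of $\ell$. Nothing else is assumed about $\ell$.

Let $W$ be the optimal transport cost for the cost function $d^2$. The FaiTH value with budget $\varepsilon$ is
$$
\psi_\varepsilon(\ell)=\sup\{\mathbb E_{P'}\ell-\mathbb E_P\ell:\ W(P',P)\le\varepsilon\},
$$
and the null hypothesis of Xue et al. is $\psi_\varepsilon(\ell)\le\delta$. We write $R=\sqrt\varepsilon$.

No audit with few queries has power against every violation of this null. Suppose that $K$ equally likely points are at distance zero and that $\ell$ is the indicator of an unknown one of them. Then $\psi_\varepsilon(\ell)=1-1/K$, yet $\Omega(K)$ queries are needed to tell $\ell$ from zero. This model becomes fair when one decision is changed. We therefore seek power against unfairness that affects a noticeable part of the population, as measured by the Lipschitz condition of Dwork et al. (2012).

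**Definition 2.1.** A function $f:\mathcal Z\to[0,1]$ is *fair at radius $r$* if $|f(z)-f(z')|\le d(z,z')/r$ for all $z,z'$. The *distance to fairness* of $\ell$ is
$$
\Delta_r(\ell)=\inf\{\mathbb E|\ell(Z)-f(Z)|:\ f\text{ is fair at radius }r\}.
$$

**Proposition 2.2.**

(a) $\Delta_R(\ell)\le\psi_{R^2}(\ell)$.

(b) If $W(P',P)\le\varepsilon'$ and $P'\le2P$, then $\mathbb E_{P'}\ell-\mathbb E_P\ell\le\Delta_r(\ell)+\sqrt{\varepsilon'}/r$.

By (b), $\Delta_r$ detects every FaiTH violation with budget $\varepsilon'\ll r^2$ that at most doubles the weight of each individual. The auditor's task is to test
$$
H_0:\psi_{R^2}(\ell)\le\delta\qquad\text{versus}\qquad H_1:\Delta_r(\ell)\ge\delta+\gamma \tag{1}
$$
with few queries and a small gap $R/r$.

## 3 A universal correspondence study

In this section $\mathcal Z$ is finite. We state the main result, describe the two tools behind it, and sketch the proof. Complete proofs are in Appendix A.

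### 3.1 Designs with small distortion

**Definition 3.1.** A *design at radius $r$* is a family $(\mu_z)_{z\in\mathcal Z}$ of distributions on $\mathcal Z$ such that
$$
\operatorname{TV}(\mu_z,\mu_{z'})\le d(z,z')/r\qquad\text{for all }z,z'.
$$
Given $Z\sim P$, draw an *anchor* $S\sim\mu_Z$. The design has *distortion at most $\kappa$* if
$$
\mathbb E\,(f(Z)-f(S))^2\le\kappa^2r^2\qquad\text{for every 1-Lipschitz }f:\mathcal Z\to\mathbb R .
$$

For example, suppose that a random partition has cells of diameter at most $\kappa r$ and separates $z,z'$ with probability at most $d(z,z')/r$. Taking $S$ to be the first point in the cell of $Z$ gives distortion at most $\kappa$. This yields the middle column of the table.

**Theorem 3.2 (Universal designs).** Let $r>0$.

(a) For every fair metric and every population, there is a design at radius $r$ with distortion at most $\sqrt H$.

(b) If $d$ is Euclidean of dimension $p$, there is a design at radius $r$ with distortion at most
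$$
C\,(1+\min\{H,\ p\log p\})^{1/4}.
$$

In both cases the design solves a bilinear game between a polytope and a set defined by semidefinite constraints. Finding it is therefore a convex program of size polynomial in $K$ and $p$. The program does not involve the model.

A design defines a correspondence study, in which the auditor compares individuals who share an anchor. Its *audit value* is
$$
\tau(\ell)=\min_{g:\mathcal Z\to[0,1]}\mathbb E|\ell(Z)-g(S)|,
$$
the mean absolute deviation of $\ell(Z)$ from its conditional median given $S$.

**Proposition 3.3.** For a design at radius $r$ with distortion at most $\kappa$, every $\ell$ and every $R>0$ satisfy
$$
\Delta_r(\ell)\ \le\ \tau(\ell)\ \le\ \Delta_R(\ell)+\frac{\kappa r}{R}\ \le\ \psi_{R^2}(\ell)+\frac{\kappa r}{R}.
$$

### 3.2 Gaussian channels and regularization

**Theorem 3.4 (Guo et al., 2005).** Let $V$ be a random vector with finite second moment, and let $\eta$ be an independent standard Gaussian vector. Put $Y_t=\sqrt t\,V+\eta$ and $\operatorname{mmse}(t)=\mathbb E|V-\mathbb E[V\mid Y_t]|^2$. Then $\operatorname{mmse}$ is non-increasing, and
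$$
\int_0^T\operatorname{mmse}(t)\,dt=2I(V;Y_T).
$$

In particular, for $Y=V+\sigma\eta$,
$$
\mathbb E|V-\mathbb E[V\mid Y]|^2\le2\sigma^2I(V;Y). \tag{2}
$$

**Theorem 3.5 (Lasry and Lions, 1986).** Let $f:\mathbb R^p\to\mathbb R$ be bounded and 1-Lipschitz, and let $s>0$. Then
$$
F(x)=\sup_y\inf_z\Big\{f(z)+\frac{|z-y|^2}{4s}-\frac{|x-y|^2}{2s}\Big\}
$$
is 1-Lipschitz, has a $(1/s)$-Lipschitz gradient, and satisfies $f-s\le F\le f$.

### 3.3 Proof sketch of Theorem 3.2

By the minimax theorem, it suffices to preserve one mixture of Lipschitz functions, that is, one vector-valued Lipschitz map $\Phi$. We release $\Phi(Z)$ with Gaussian noise of scale $\sigma\asymp r$ and draw the anchor from the posterior. By (2), the error is of order $\sigma\sqrt H$.

In the Euclidean case, we first regularize at scale $s$, so that $\Phi$ has a slowly varying Jacobian $J$. We then add the noise $rJ(z)\xi$, with $\xi$ standard Gaussian. This noise has total variance at most $r^2$ in every dimension, and it hides a displacement of size $r$ to first order. Isotropic noise is needed only for the second-order remainder, so $\sigma=r^2/s$ suffices. The error is of order $s+r^2\sqrt H/s$, which is smallest at $s=rH^{1/4}$.

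## 4 Detecting and localizing unfairness

### 4.1 A calibrated test

We now assume that either $\mathcal Z$ is finite, or $d$ is Euclidean and $P$ is arbitrary. Let $\kappa$ be the larger of $1$ and the bound in Theorem 3.2, with $H=\infty$ if $\mathcal Z$ is infinite. Given $R>0$ and $\gamma,\alpha\in(0,1/2]$, put
$$
r=\frac{\gamma R}{4\kappa},\qquad k=\lceil4/\gamma^2\rceil,\qquad n=\lceil8\log(1/\alpha)/\gamma^2\rceil .
$$
The audit proceeds as follows.

1. Build a design at radius $r$. If $\mathcal Z$ is infinite, first round the population to a finite set as in Appendix A.3.
2. Draw $n$ independent anchors. For each anchor $S_i$, draw $Z_{i1},\dots,Z_{ik}$ independently from the law of $Z$ given $S=S_i$, and query the model on them.
3. Reject if $\hat\tau>\delta+\gamma/2$, where
$$
\hat\tau=\frac1n\sum_{i=1}^n\ \min_{a\in[0,1]}\frac1k\sum_{j=1}^k|\ell(Z_{ij})-a| .
$$

**Theorem 4.1 (Validity and power).** The audit makes $O(\gamma^{-4}\log(1/\alpha))$ non-adaptive queries and has gap $4\kappa/\gamma$. For every $\ell$ and every $\delta\ge0$:

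(a) if $\Delta_R(\ell)\le\delta$, and in particular if $\psi_{R^2}(\ell)\le\delta$, it rejects with probability at most $\alpha$;

(b) if $\Delta_r(\ell)\ge\delta+\gamma$, it rejects with probability at least $1-\alpha$.

An auditor who holds $N$ independent records from an unknown $P_\star$ may take $P$ to be their empirical distribution. Then $H\le\log N$ for every fair metric. By Proposition 2.2(a) and Hoeffding's inequality, raising the threshold by $\sqrt{\log(1/\alpha)/(2N)}$ gives a test of level $2\alpha$ for the FaiTH null under $P_\star$. The power guarantee then refers to the $N$ individuals on record.

### 4.2 One transport plan for all models

After a rejection, the auditor may want to exhibit two similar individuals who are treated differently. The FaiTH program does this with a transport plan fitted to the model. When both ends of the plan are required to follow the population, one plan serves for all models.

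Let $\mathcal Z$ be finite, and let $\mathcal C$ be any nonempty compact convex set of couplings of $P$ with itself. For instance, $\mathcal C$ may impose a transport budget and prohibit certain pairs. Put
$$
u(\ell)=\max_{\Pi\in\mathcal C}\mathbb E_\Pi|\ell(Z)-\ell(Z')| .
$$

**Theorem 4.2 (Universal transport plan).** There is a $\Pi^\circ\in\mathcal C$ such that, for every $\ell:\mathcal Z\to\mathbb R$,
$$
u(\ell)^2\le2H\cdot\mathbb E_{\Pi^\circ}(\ell(Z)-\ell(Z'))^2 .
$$
The constant $2$ cannot be replaced by any number below $1/\log2\approx1.44$.

**Corollary 4.3.** For each $r>0$, there is a coupling of $P$ with itself, supported on pairs at distance at most $r$, with the following property. If $\ell$ is $\{0,1\}$-valued and $\Delta_r(\ell)\ge\gamma>0$, a pair drawn from the coupling receives different values of $\ell$ with probability at least $\gamma^2/(2H)$.

Thus $O(\gamma^{-2}\log K)$ pairs, drawn before the model is seen, contain a witness with probability at least $0.9$. There is no gap in the radius here.

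## 5 Limits of black-box audits

Fix $\delta\in(0,1/4)$ and $R\ge r$. We call an audit *valid* if, for $\{0,1\}$-valued $\ell$, it solves (1) with $\delta+\gamma=1/4$ and both error probabilities at most $1/10$. It may be adaptive and randomized, and it may query any point. Theorem 4.1 gives valid audits with $O_\delta(1)$ queries and gap $O_\delta(\kappa)$. We normalize $r=3$, and $c_\delta>0$ depends only on $\delta$.

**Theorem 5.1 (Optimality of the gap).**

(a) For every $K=2^m$, there are a metric and a population on $K$ points for which every valid audit with $q$ queries has gap at least $c_\delta\sqrt{\log K}/q$.

(b) For every large $p$, there is a population on $K$ points of Euclidean $\mathbb R^p$, with $\log K\asymp p\log p$, for which every valid audit with $q$ queries has gap at least $c_\delta(p\log p)^{1/4}/\sqrt q$.

In particular, the logarithm in Theorem 3.2(b) is necessary. These bounds become trivial once $q$ is a large enough power of the dimension. The next result shows that the gap persists.

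**Theorem 5.2 (Polynomially many queries).** For every $A>0$ there is an $a>0$ such that, for infinitely many $p$, some population in Euclidean $\mathbb R^p$ with $H\le p$ has the following property. Every valid audit with at most $p^A$ queries has gap at least $p^a$.

Finally, the improvement over $\sqrt p$ requires knowledge of the population.

**Proposition 5.3.** Suppose that an audit sees $P$ only through $q$ samples, makes $q$ queries, and is valid for every finitely supported $P$ on Euclidean $\mathbb R^p$. Then its gap is at least $c_\delta\sqrt{p/\log(2q)}$.

## 6 Summary and discussion

We showed that individual fairness can be audited with a number of queries that does not grow with the sample space, and we determined the smallest gap that such audits can achieve. The work moves from querying the model to designing the study, which is done once for each population, metric and radius.

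The results are theoretical, and we report no experiments. Three questions remain. For a continuous population, the rounded set may be exponentially large in $p$, so the design is efficient in queries but not necessarily in time. Our proof of Theorem 4.2 establishes existence only. Finally, we do not know the exact trade-off between the gap and the number of queries when the latter grows with the dimension.

# Supplementary Materials

## A Proofs

We use without comment that a bounded Lipschitz function on a subset extends to the whole space with the same Lipschitz constant and the same bounds.

### A.1 Proof of the proposition in Section 2

*Proof of Proposition 2.2.* (a) The function $f(z)=\sup_{z'}\{\ell(z')-d(z,z')/R\}$ is fair at radius $R$, and $\ell\le f\le1$. Fix $\zeta>0$ and partition $\mathcal Z$ into countably many measurable cells of diameter at most $\zeta R$. For each cell, choose a $z^*$ that attains the supremum within $\zeta$ at one point of the cell. Then every $z$ in the cell satisfies
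$$
\ell(z^*)-d(z,z^*)/R\ge f(z)-3\zeta .
$$
Move $z$ to $z^*$ if $d(z,z^*)\le R$. Otherwise $f(z)\le3\zeta$, and we leave $z$ in place. The cost is at most $R^2$, and in both cases the value of $\ell$ at the destination is at least $f(z)-3\zeta$. Hence $\psi_{R^2}(\ell)\ge\mathbb E|f-\ell|-3\zeta$. Let $\zeta\to0$.

(b) If $f$ is fair at radius $r$, then $\mathbb E_{P'}f-\mathbb E_Pf\le\sqrt{\varepsilon'}/r$ by Cauchy–Schwarz. Since $|dP'/dP-1|\le1$, we also have $\mathbb E_{P'}(\ell-f)-\mathbb E_P(\ell-f)\le\mathbb E_P|\ell-f|$. Add the two bounds and take the infimum over $f$. $\square$

### A.2 Proofs of the results in Section 3

*Proof of Theorem 3.2.* We may assume that $d$ is finite. Otherwise, we build a design on each class of points at finite distance from one another. The squared distortion bounds are concave and non-decreasing in $H$, and the conditional entropies of the classes average to at most $H$. We may also merge points at distance zero. Fix a base point $z_1$.

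**Step 1: reduction to one map.** Call a map from $z$ to a random output $O$ a *fair channel* if the output has a positive density and
$$
\operatorname{KL}\big(\operatorname{Law}(O\mid z)\,\|\,\operatorname{Law}(O\mid z')\big)\le2d(z,z')^2/r^2\qquad\text{whenever }d(z,z')\le r .
$$
Given a fair channel, draw $S$ from the posterior of $Z\sim P$ given $O$. By Pinsker's inequality and data processing, the laws of $S$ given the inputs form a design at radius $r$. Since $Z$ and $S$ are conditionally IID given $O$, every vector-valued $\Phi$ satisfies
$$
\mathbb E|\Phi(Z)-\Phi(S)|^2=2\,\mathbb E\big|\Phi(Z)-\mathbb E[\Phi(Z)\mid O]\big|^2. \tag{3}
$$

The designs form a polytope. The left side of (3) is bilinear in the design and the Gram matrix of $(\Phi(z))_z$. Consider a family of maps whose Gram matrices form a compact convex set. If each map in the family has a design that makes the left side of (3) at most $b$, then by the minimax theorem a single design does so for the whole family.

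**Step 2: part (a).** Take all maps $\Phi$ into Euclidean spaces with $\Phi(z_1)=0$ and $|\Phi(z)-\Phi(z')|\le d(z,z')$. After squaring, these are linear constraints on the Gram matrix, and they bound it. So Step 1 applies.

Given $\Phi$, the channel $O=\Phi(z)+(r/2)\eta$ is fair. By (2) and (3), it gives
$$
\mathbb E|\Phi(Z)-\Phi(S)|^2\le4(r/2)^2H=r^2H .
$$
One design therefore achieves this bound for all $\Phi$, including $\Phi=f-f(z_1)$ for each 1-Lipschitz $f$.

**Step 3: the family for part (b).** Regard $\mathcal Z$ as a subset of $\mathbb R^p$, and put
$$
h=1+\min\{H,p\log p\},\qquad s=rh^{1/4},\qquad\sigma=r^2/s .
$$
Consider all pairs of maps $\Phi:\mathcal Z\to\mathbb R^M$ and $J:\mathcal Z\to\mathbb R^{M\times p}$, with $M$ arbitrary, such that $\Phi(z_1)=0$ and, for all $z,z'$,
$$
\begin{gathered}
|\Phi(z)-\Phi(z')|\le|z-z'|,\qquad\|J(z)\|_F\le1,\qquad\|J(z)-J(z')\|_F\le|z-z'|/s,\\
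|\Phi(z)-\Phi(z')-J(z')(z-z')|\le|z-z'|^2/(2s).
\end{gathered} \tag{4}
$$
After squaring, these are linear constraints on the joint Gram matrix of the vectors $\Phi(z)$ and the columns of the $J(z)$, and they bound it. So Step 1 applies again.

Given $(\Phi,J)$, let the channel output $O=(U,Y)$, where
$$
U=z+r\xi_0,\qquad Y=\Phi(z)+rJ(z)\xi+\sigma\eta ,
$$
and $\xi_0,\xi,\eta$ are independent standard Gaussian vectors.

**Step 4: this channel is fair.** Let $v=z-z'$ and $t=|v|\le r$. Define
$$
\omega(\xi)=\Phi(z)-\Phi(z')-J(z')v+r\,(J(z)-J(z'))\,\xi .
$$
Then
$$
\Phi(z)+rJ(z)\xi+\sigma\eta=\Phi(z')+rJ(z')\Big(\xi+\frac vr\Big)+\sigma\Big(\eta+\frac{\omega(\xi)}\sigma\Big).
$$
By data processing, the divergence between the two laws of $Y$ is at most the divergence of $(\xi+v/r,\ \eta+\omega(\xi)/\sigma)$ from the standard Gaussian. By the chain rule, the latter equals $t^2/(2r^2)+\mathbb E|\omega|^2/(2\sigma^2)$. By (4),
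$$
\mathbb E|\omega|^2\le\frac{t^4}{4s^2}+\frac{r^2t^2}{s^2}\le\frac54\cdot\frac{\sigma^2t^2}{r^2}.
$$
The independent component $U$ contributes a further $t^2/(2r^2)$. The total is at most $\frac{13}8t^2/r^2$, so the channel is fair.

**Step 5: the channel determines $\Phi(Z)$ up to $O(s)$.** Tile $\mathbb R^p$ with cubes of side $r/\sqrt p$, and let $B=\lfloor Z\sqrt p/r\rfloor\in\mathbb Z^p$ index the cube containing $Z$. Each coordinate of $B-\lfloor U\sqrt p/r\rfloor$ is an integer with mean absolute value at most $\sqrt p+1$, so its entropy is at most $C\log(2p)$. The entropy of $B$ is also at most $H$. Hence the conditional entropy satisfies $\operatorname{Ent}(B\mid U)\le Ch$.

Let $V=\Phi(Z)+rJ(Z)\xi$. Let $\Phi_B$ be the value of $\Phi$ at a fixed point of $\mathcal Z$ in cube $B$. The cubes have diameter $r$, so (4) gives $\mathbb E|V-\Phi_B|^2\le2r^2$. Therefore
$$
I(V;Y\mid U)\le\operatorname{Ent}(B\mid U)+I(V;Y\mid B,U)\le Ch+\frac{\mathbb E|V-\Phi_B|^2}{2\sigma^2}\le Ch+\frac{r^2}{\sigma^2}.
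$$
The middle step bounds the mutual information by the mean divergence of $\mathcal N(V,\sigma^2I)$ from $\mathcal N(\Phi_B,\sigma^2I)$.

Apply (2) conditionally on $U$. Since $\sigma^2h=s^2\ge r^2$, we get
$$
\mathbb E|V-\mathbb E[V\mid O]|^2\le2C\sigma^2h+2r^2=O(s^2).
$$
Also $\mathbb E|V-\Phi(Z)|^2\le r^2$. So $\mathbb E[V\mid O]$ estimates $\Phi(Z)$ with mean squared error $O(s^2)$, and the right side of (3) is $O(s^2)$. By Step 1, a single design satisfies $\mathbb E|\Phi(Z)-\Phi(S)|^2=O(s^2)$ for all pairs in (4).

**Step 6: from smooth functions to Lipschitz functions.** Extend a 1-Lipschitz $f$ to a bounded 1-Lipschitz function on $\mathbb R^p$, and take $F$ from Theorem 3.5. The pair $(F-F(z_1),\nabla F^\top)$ satisfies (4) with $M=1$. Moreover $|f(Z)-f(S)|\le|F(Z)-F(S)|+s$. Hence $\mathbb E(f(Z)-f(S))^2=O(s^2)=O(r^2h^{1/2})$, with a universal constant. $\square$

*Proof of Proposition 3.3.* Let $g$ attain $\tau(\ell)$, and put $\bar g(z)=\int g\,d\mu_z$. Since $g$ takes values in $[0,1]$, we have $|\bar g(z)-\bar g(z')|\le\operatorname{TV}(\mu_z,\mu_{z'})$. So $\bar g$ is fair at radius $r$. By Jensen's inequality, $\Delta_r(\ell)\le\mathbb E|\ell(Z)-\bar g(Z)|\le\tau(\ell)$.

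If $f$ is fair at radius $R$, then
$$
\tau(\ell)\le\mathbb E|\ell(Z)-f(S)|\le\mathbb E|\ell(Z)-f(Z)|+\kappa r/R .
$$
Take the infimum over $f$ and apply Proposition 2.2(a). $\square$

### A.3 Proofs of the results in Section 4

*Proof of Theorem 4.1.* If $\mathcal Z$ is infinite, choose a measurable map $\pi:\mathcal Z\to\mathcal Z$ with finite range such that
$$
\mathbb E\min\{d(Z,\pi Z)/r,\ 1\}\le\gamma/8 .
$$
Such a map is obtained by cutting a large box in $\mathbb R^p$ into small cubes, for each label, and choosing representatives. Build the design for the law of $\pi Z$, and draw $S\sim\mu_{\pi Z}$. If $\mathcal Z$ is finite, let $\pi$ be the identity.

Every $f$ that is fair at radius at least $r$ has $\mathbb E|f(Z)-f(\pi Z)|\le\gamma/8$. Repeat the proof of Proposition 3.3, extending $\bar g$ from the range of $\pi$ to $\mathcal Z$. This gives
$$
\Delta_r(\ell)-\gamma/8\le\tau(\ell)\le\Delta_R(\ell)+3\gamma/8 .
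$$

If $L\in[0,1]$ has distribution function $G$, then $\min_a\mathbb E|L-a|=\int_0^1\min\{G(x),1-G(x)\}\,dx$. The map $y\mapsto\min\{y,1-y\}$ is concave and 1-Lipschitz. The empirical distribution function of $k$ draws is unbiased, with mean absolute error at most $1/(2\sqrt k)\le\gamma/4$. Applying these facts conditionally on each anchor gives
$$
\tau(\ell)-\gamma/4\le\mathbb E\hat\tau\le\tau(\ell).
$$

Thus $\mathbb E\hat\tau\le\delta+3\gamma/8$ in case (a), and $\mathbb E\hat\tau\ge\delta+5\gamma/8$ in case (b). The statistic is an average of $n$ IID variables in $[0,1/2]$. By Hoeffding's inequality, a deviation of $\gamma/8$ in a given direction has probability at most $\exp(-n\gamma^2/8)\le\alpha$. $\square$

*Proof of Theorem 4.2.* We first show that every $\Phi=(\Phi_1,\dots,\Phi_M):\mathcal Z\to\mathbb R^M$ satisfies
$$
\sum_ju(\Phi_j)^2\le2H\max_{\Pi\in\mathcal C}\mathbb E_\Pi|\Phi(Z)-\Phi(Z')|^2. \tag{5}
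$$
Let $m_{t,j}(y)=\mathbb E[\Phi_j(Z)\mid\sqrt t\,\Phi(Z)+\eta=y]$, and define
$$
G_j(z)=\int_0^\infty\mathbb E\big(\Phi_j(z)-m_{t,j}(\sqrt t\,\Phi(z)+\eta)\big)^2\,dt .
$$
By Theorem 3.4, $\sum_j\mathbb EG_j(Z)\le2H$.

Fix $z,z'$ with $b=|\Phi(z)-\Phi(z')|>0$. The minimum of the densities of $\sqrt t\,\Phi(z)+\eta$ and $\sqrt t\,\Phi(z')+\eta$ has integral $\mathbb P(|\eta_1|\ge b\sqrt t/2)$. The integral of this probability over $t>0$ is $4/b^2$. Since $(x-a)^2+(x'-a)^2\ge(x-x')^2/2$ for every $a$, it follows that
$$
(\Phi_j(z)-\Phi_j(z'))^2\le|\Phi(z)-\Phi(z')|^2\cdot\frac{G_j(z)+G_j(z')}2 .
$$
This also holds when $b=0$. Both marginals of each $\Pi\in\mathcal C$ equal $P$, so Cauchy–Schwarz gives
$$
u(\Phi_j)^2\le\mathbb EG_j(Z)\cdot\max_{\Pi\in\mathcal C}\mathbb E_\Pi|\Phi(Z)-\Phi(Z')|^2 .
$$
Summing over $j$ proves (5).

Now take functions $\ell_1,\dots,\ell_M$ and a probability vector $w$. Applying (5) to $\Phi_j=\sqrt{w_j}\,\ell_j$ gives
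$$
\min_w\max_{\Pi\in\mathcal C}\sum_jw_j\Big\{2H\,\mathbb E_\Pi(\ell_j(Z)-\ell_j(Z'))^2-u(\ell_j)^2\Big\}\ge0 .
$$
By the minimax theorem, one $\Pi$ works for all of $\ell_1,\dots,\ell_M$. The plans that work for a given $\ell$ form a closed subset of $\mathcal C$. By compactness, one plan works for every $\ell$.

For sharpness, let $P$ be uniform on $\{0,1\}^m$, and let $\mathcal C$ consist of the couplings that change at most one coordinate. Each coordinate function has $u=1$. Under any $\Pi\in\mathcal C$, some coordinate changes with probability at most $1/m=(\log2)/H$. $\square$

*Proof of Corollary 4.3.* Let $\mathcal C$ consist of the couplings supported on $\{d\le r\}$. By Theorem 4.2, it suffices to show that $\Delta_r(\ell)\le u(\ell)$.

Join $z,z'$ by an edge if $d(z,z')\le r$ and $\ell(z)\ne\ell(z')$. Take a maximum fractional matching with vertex capacities $P(z)$, and let $w$ be its total weight. Put the weight of each edge on both of its orientations and fill in the diagonal. The result lies in $\mathcal C$, so $u(\ell)\ge2w$.

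The saturated vertices have mass at most $2w$ and meet every edge. On the remaining vertices $\ell$ is $(1/r)$-Lipschitz. Extending it from there gives $\Delta_r(\ell)\le2w$. $\square$

### A.4 Proofs of the results in Section 5

We use two observations about $\{0,1\}$-valued $\ell$. First, call $z$ *$\rho$-exposed* if $\ell(z')\ne\ell(z)$ for some $z'$ with $d(z,z')\le\rho$. By Markov's inequality,
$$
\psi_{R^2}(\ell)\le P(z\text{ is }\rho\text{-exposed})+R^2/\rho^2. \tag{6}
$$
Second, suppose that a map $T$ preserves $P$ and that $d(z,Tz)\le1$ for all $z$. If $f$ is fair at radius $3$, then $|f(z)-f(Tz)|\le1/3$. By the triangle inequality,
$$
\Delta_3(\ell)\ge\tfrac13\,\mathbb P(\ell(Z)\ne\ell(TZ)). \tag{7}
$$

In Theorems 5.1 and 5.2 we take the sample space to be the finite support of $P$. This loses nothing when the support lies in $\mathbb R^p$. Extending $\ell$ to $\mathbb R^p$ by its value at the nearest point of the support lets each query be answered with one query to the support. It preserves $\Delta_3$ and at most doubles transport distances, so it changes the gap by a factor of at most $2$.

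We need the following communication bound.

**Theorem A.1 (Bar-Yossef et al., 2004).** Let $L\ge2$. Alice holds $u$ and Bob holds $v$, both in $\{0,\dots,L\}^m$, and either $\|u-v\|_\infty\le1$ or $\|u-v\|_\infty=L$. Every randomized protocol that decides which case holds, with error at most $1/8$, exchanges at least $cm/L^2$ bits.

Their proof bounds the information cost, so it also covers shared randomness.

*Proof of Theorem 5.1.* Let $P$ be uniform on $\{0,1\}^m$, and put $\rho=R\sqrt{2/\delta}$. Suppose that neighbors in the cube are at distance at most $1$, and that $d(z,z')\le\rho$ implies Hamming distance at most $b$, where $b\ge1$. We claim that a valid audit with $q$ queries forces
$$
b\ge c\,\delta\sqrt m/q. \tag{8}
$$

Put $L=\lceil400b/\delta\rceil$. Given $u,v$ as in Theorem A.1 and a shared uniform $\theta\in\mathbb R/\mathbb Z$, define
$$
\varphi(z)=\theta+\frac{\langle u-v,z\rangle}{2L}\bmod1,\qquad\ell(z)=\mathbf 1\{\varphi(z)\in[0,1/2)\}.
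$$
If $|u_i-v_i|=L$, then flipping coordinate $i$ always flips $\ell$. So $\Delta_3(\ell)\ge1/3$ by (7).

If $\|u-v\|_\infty\le1$, a $\rho$-exposed point has $\varphi(z)$ within $b/(2L)$ of $\{0,1/2\}$. This has probability at most $2b/L\le\delta/200$ over $\theta$. By Markov's inequality and (6), $\psi_{R^2}(\ell)\le\delta$ with probability at least $0.99$.

Alice and Bob simulate the audit with shared coins. For each query $z$, Alice sends $q+10$ binary digits of $\theta+\langle u,z\rangle/(2L)\bmod1$, and Bob announces the resulting value of $\ell(z)$. For fixed coins, the audit is a decision tree with fewer than $2^q$ query nodes. Rounding affects a given node with probability at most $4\cdot2^{-q-10}$ over $\theta$. So the protocol errs with probability at most $0.1+0.01+2^{-8}<1/8$. It uses at most $12q^2$ bits, and Theorem A.1 gives (8).

(a) Take the Hamming metric and $b=\rho$.

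(b) Let $m=\lfloor(p\log p)/20\rfloor$, and let $\Gamma$ be a $p\times m$ matrix with IID $\mathcal N(0,1/p)$ entries. With probability tending to one, all its columns have length at most $2$.

If $x\in\{-1,0,1\}^m$ has $w\ge1$ nonzero entries, the chi-squared lower tail bound gives $\mathbb P(|\Gamma x|^2\le\lambda w)\le(e\lambda)^{p/2}$ for $\lambda\le1$. Take $\lambda=\min\{w,p^{0.6}\}/(100w)$.

- At most $(2m+1)^{p^{0.9}}=e^{o(p)}$ vectors have $w\le p^{0.9}$. For each, the bound is at most $(e/100)^{p/2}$.
- At most $3^m\le p^{0.06p}$ vectors have $w>p^{0.9}$. For each, the bound is at most $p^{-0.15p}$.

So for large $p$, there is a $\Gamma$ such that $d(z,z')=|\Gamma(z-z')|/2$ puts neighbors at distance at most $1$ and satisfies
$$
400\,d(z,z')^2\ge\min\{\|z-z'\|_1,\ p^{0.6}\}.
$$
If $400\rho^2\ge p^{0.6}$, then $R\ge c_\delta p^{0.3}$, and we are done. Otherwise (8) applies with $b=400\rho^2$ and gives $R\ge c_\delta m^{1/4}/\sqrt q$. $\square$

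*Proof of Theorem 5.2.* Fix an integer $m$ with $(m-6)/6>A\log_2(m+1)$. Let $Q=2^\nu$, with $\nu\to\infty$.

**Step 1: the population.** Let $\Omega=\mathbb F_Q^{m+1}$, which we identify with $\mathbb F_2^N$ for $N=(m+1)\nu$. For $\omega\in\Omega$ and $i\in\mathbb F_Q^m$, put $\omega(i)=\omega_0+\sum_{j=1}^m\omega_ji_j$. Let $s_i:\Omega\to\mathbb F_2$ be the indicator of $\Omega_i=\{\omega:\omega(i)=0\}$. For uniform $\omega$, the events $\Omega_i$ have probability $1/Q$ and are pairwise independent. Let $\mathcal Z$ be the $\mathbb F_2$-span of the $s_i$, and let $P$ be uniform on it.

We bound the dimension by a classical calculation (cf. MacWilliams and Mann, 1968). We have
$$
s_i(\omega)=1-\omega(i)^{Q-1}=1-\prod_{j=0}^{\nu-1}\omega(i)^{2^j}.
$$
Squaring is additive in $\mathbb F_Q$. So each factor is a sum of $m+1$ products of a function of $\omega$ and a function of $i$. Rank does not change under field extension, so $\dim\mathcal Z\le1+(m+1)^\nu$.

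The metric given by $d_0(z,z')^2=Q\,\mathbb P_\omega(z(\omega)\ne z'(\omega))$ is Euclidean, and $d_0(z,z+s_i)=1$. By Johnson and Lindenstrauss (1984), any $K$ points of a Euclidean space embed in dimension $O(\log K)$ with distances preserved within a factor of $2$. So $\mathcal Z$ embeds in $\mathbb R^p$, with $p=\lceil C(m+1)^\nu\rceil\ge H$, in such a way that $d_0/2\le d\le d_0$.

**Step 2: small balls contain few points.** We use the argument of Kaufman et al. (2012). Let $t=\lfloor\beta\nu\rfloor$, where $\beta=\beta(m)\in(0,1/4]$ is so small that $\sum_{j\le t}\binom Nj\le Q^{1/4}$. The entropy bound on binomial sums shows that such a $\beta$ exists. Put $b=2^{t/2-1}$.

Each $\Omega_i$ is a subspace of codimension $\nu$, so each $z\in\mathcal Z$ is a polynomial of degree at most $\nu$ on $\mathbb F_2^N$. If $d_0(z,0)\le b$, then $z$ is nonzero on at most a fraction $2^{-(\nu-t)}/4$ of $\Omega$. For independent uniform $y_1,\dots,y_{\nu-t}\in\Omega$, consider the derivative
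$$
\omega\mapsto\sum_{I\subseteq\{1,\dots,\nu-t\}}z\Big(\omega+\sum_{j\in I}y_j\Big).
$$
It has degree at most $t$. By a union bound over nonempty $I$, it agrees with $z$ at any given $\omega$ with probability at least $3/4$.

The majority of $8N+1$ independent copies errs at $\omega$ with probability less than $2^{-N}$. So $z$ is a majority of $8N+1$ polynomials of degree at most $t$. Hence a $d_0$-ball of radius $b$ contains at most $2^{(8N+1)Q^{1/4}}$ points.

**Step 3: the models.** With IID standard normal variables $g_\omega$ and $\zeta_z$, define
$$
G_*(z)=|\Omega|^{-1/2}\sum_{\omega\in\Omega}g_\omega(-1)^{z(\omega)}+Q^{-1/2}\zeta_z .
$$
Define $G_i$ in the same way, with $\Omega_i$ in place of $\Omega$. Each value of each field has variance $1+1/Q$. The null model is $\ell=\mathbf 1\{G_*>0\}$. The alternative is $\ell=\mathbf 1\{G_i>0\}$ for a uniformly random $i$.

Under the alternative, $G_i(z)+G_i(z+s_i)$ has variance $2/Q$. So $\ell(z)\ne\ell(z+s_i)$ with probability $1-o(1)$. By (7), $\Delta_3(\ell)\ge1/4$ with probability $1-o(1)$.

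Under the null, if $d_0(z,z')\le b$, then $G_*(z)-G_*(z')$ has variance at most $(4b^2+2)/Q\le3Q^{-3/4}$. By Step 2 and the Gaussian maximal inequality,
$$
\mathbb E\max_{z':\,d_0(z,z')\le b}|G_*(z)-G_*(z')|=O(\sqrt N\,Q^{-1/4})=o(1).
$$
So each $z$ is $(b/2)$-exposed with probability $o(1)$. If $R^2\le\delta b^2/8$, then (6) gives $\psi_{R^2}(\ell)\le\delta$ with probability $1-o(1)$.

**Step 4: the models are indistinguishable.** Let $k_*$ and $k_i$ be the covariance kernels. Fix $z,z'$, and put $\chi(\omega)=(-1)^{z(\omega)+z'(\omega)}$. Then
$$
k_i(z,z')-k_*(z,z')=\mathbb E_\omega\big[\chi\cdot(Q\mathbf 1_{\Omega_i}-1)\big].
$$
The functions $Q\mathbf 1_{\Omega_i}-1$ are orthogonal, with squared norm $Q-1$. By Bessel's inequality,
$$
\mathbb E_i\big(k_i(z,z')-k_*(z,z')\big)^2\le Q^{1-m}. \tag{9}
$$

Let the audit see the values of the field itself. Fix its coins, and assume that its $q$ queries are distinct. The vector of answers $y\in\mathbb R^q$ determines the queried points. Let $\Sigma_*$ and $\Sigma_i$ be the covariance matrices of the fields at those points. Multiplying the conditional densities shows that the density of $y$ under each field is the corresponding centered Gaussian density, evaluated at $y$.

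Both matrices dominate $I/Q$. Write $E_i=\Sigma_i-\Sigma_*$. By concavity of $\log\det$ and the identity $\Sigma_i^{-1}-\Sigma_*^{-1}=-\Sigma_i^{-1}E_i\Sigma_*^{-1}$, the log-likelihood ratio of the null to alternative $i$ satisfies
$$
\tfrac12\log\frac{\det\Sigma_i}{\det\Sigma_*}+\tfrac12y^\top(\Sigma_i^{-1}-\Sigma_*^{-1})y\le\tfrac12\big(Q\sqrt q+Q^2|y|^2\big)\|E_i\|_F .
$$
For each fixed $y$, (9) gives $\mathbb E_i\|E_i\|_F\le qQ^{(1-m)/2}$.

Under the null, $y^\top\Sigma_*^{-1}y$ is the sum of the $q$ squared standardized innovations, so it has mean $q$. Since $\|\Sigma_*\|_{\rm op}\le2q$, we get $\mathbb E|y|^2\le2q^2$. The KL divergence of the null from alternative $i$, averaged over $i$, is therefore at most $2q^3Q^{(5-m)/2}$.

For large $\nu$ we have $q\le p^A\le Q^{(m-6)/6}$, so this average tends to zero. By convexity and Pinsker's inequality, the rejection probabilities under the null and the alternative differ by $o(1)$. A valid audit must therefore have $R^2>\delta b^2/8$. Since $b\asymp2^{\beta\nu/2}$ and $p\asymp(m+1)^\nu$, the theorem holds for any $a<\beta/(2\log_2(m+1))$. $\square$

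*Proof of Proposition 5.3.* We hide pairs of points, as Lange et al. (2023) do on the cube. Let $\rho=R/\sqrt\delta$. Draw $x_1,\dots,x_M$ independently and uniformly from a cube of side $\Lambda$. The population is uniform on the $2M$ points $x_j,x_j'$, defined as follows.

- In the null instance, the $x_j'$ are further independent uniform points, and $\ell$ is the indicator of the union of the closed balls $B(x_j,\rho)$.
- In the alternative, $x_j'=x_j+v_j$ for independent uniform unit vectors $v_j$. From each ball $B(x_j,\rho)$ we remove the points that are at least as close to $x_j'$ as to $x_j$.

Let $\Lambda\to\infty$ and then $M\to\infty$. With probability $1-o(1)$, the null instance has $\psi_{R^2}(\ell)\le\delta$ by (6), and the alternative has $\Delta_3(\ell)\ge1/3$ by (7).

Up to $o(1)$ in total variation, the samples in both instances come from distinct pairs and are independent uniform points, each equally likely to be primed or unprimed. To the same accuracy, the directions from the samples to their partners in the alternative are uniform and independent of these data. Couple the instances so that the samples and their types agree. With probability $1-o(1)$, no query comes within $\rho$ of an unsampled point of the null instance or an unsampled pair of the alternative.

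The two runs then agree until a query $y$ satisfies $|y-x|\le\rho+1$ and $\langle y-x,v\rangle\ge1/2$, for some sample $x$ whose partner lies in direction $v$. The null run is independent of these directions. By the spherical cap bound, such a query occurs with probability at most
$$
q^2\exp\big(-p/(8(\rho+1)^2)\big).
$$
Validity requires this to be at least $4/5$. Since $\rho\ge1$, it follows that $\rho\ge c\sqrt{p/\log(2q)}$. $\square$
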